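# Qualitative Strategy Synthesis for Consumption MDPs via a Single Safety Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumption Markov decision processes describe agents that spend a bounded resource and refill it in designated states. Blahoudek, Novotný, Ornik, Thangeda, and Topcu showed that, in the absence of zero-consumption cycles, the minimal initial loads and witness strategies for almost-sure reachability and almost-sure Büchi objectives can be computed in polynomial time. We give a short, self-contained proof. The agent bets on the outcome of each action and must reach a target before a countdown expires, unless it loses a bet. A countdown quadratic in the number of states suffices, so each objective becomes one resource-safety game of polynomial size.

We also show that witness strategies need only quadratically many memory states and no resource counter, and that zero-consumption cycles can be allowed.

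**Index Terms:** consumption Markov decision process, resource constraints, safety games, strategy synthesis

## I. Introduction

A battery-powered vehicle in a stochastic environment has two tasks. It should complete its mission with probability 1, and it must never run out of energy. *Consumption Markov decision processes (CMDPs)* [1], [2] model this situation: actions consume a resource, and *reload states* restore it to a fixed *capacity*. The capacity is written in binary, so storing the resource level in the states gives an exponentially large model.

The main theorem of Blahoudek et al. [2] avoids this blow-up for *decreasing* CMDPs, those without zero-consumption cycles. The mission is to visit a target set almost surely, either once (*reachability*) or infinitely often (*Büchi*). The theorem says that one can compute, in polynomial time, the least sufficient initial load of every state and a polynomial-size counter strategy that succeeds from these loads. This paper gives a simpler proof of that theorem (Theorem 1).

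### A. Current approaches to CMDPs

CMDPs descend from the consumption games of Brázdil et al. [3]. The Büchi problem was first solved in [1], and [2] adds full proofs and almost-sure reachability. Later work uses the result as a subroutine [4], or unfolds the resource levels to treat more general problems [5]. We know of no other proof of the polynomial bound.

The proof in [2] builds a sequence of algorithms, each with its own analysis. Safety is solved first. Positive reachability needs a second operator, a characterization of its iterates, and an invariant for the strategy under construction. The Büchi algorithm repeats both computations while discarding reload states, which requires a comparison of the modified CMDPs with the original. Almost-sure reachability is then reduced to the Büchi problem.

### B. Countdown games

We keep only the first stage. The other three problems are reduced to safety by one construction, the *countdown game*, which is solved once. The reduction needs no further fixed-point computation or loop invariant, and the strategy is read off the solution.

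The ingredients have precedents. Letting the controller propose a random outcome, which an opponent may overrule, is a folklore reduction from MDPs to Büchi games [6, Sec. 4]. Related gadgets appear in [7] and, for energy MDPs, in [8], and the hope values of [2] also single out one successor. Bounded counters turn parity games into safety games in [9]. Our safety algorithm is that of [1], [2], with a shorter analysis. The cycle deletion in Lemma 3 is the argument used for positive reachability in [2, Lemma 4].

The new step is to apply cycle deletion to paths constrained by the *unknown optimal loads themselves*. The resulting bound on path length does not depend on those loads. We can therefore fix the countdown in advance and let the safety algorithm find the loads. The price is a running-time bound of higher degree than in [2], so we claim a simpler proof and no gain in speed.

### C. Outline

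Section II fixes the notation, Section III solves safety games, and Section IV presents the reduction and proves the main theorem. Section V is not needed for that proof. It removes the resource counter from the strategies and the restriction to decreasing CMDPs. None of the proofs relies on a cited result.

## II. Preliminaries

### A. Consumption Markov decision processes

**Definition 1 (CMDP).** A CMDP $(S,A,\Delta,\gamma,R,\mathit{cap})$ consists of finite sets of states $S$ and actions $A$, a distribution $\Delta(s,a,\cdot)$ on $S$ and a consumption $\gamma(s,a)\in\mathbb N$ for each $s\in S$ and $a\in A$, reload states $R\subseteq S$, and a capacity $\mathit{cap}\in\mathbb N$. Numbers are encoded in binary.

Let $\mathit{Succ}(s,a)=\{t\mid\Delta(s,a,t)>0\}$. A *path* is a sequence $s_1a_1s_2\ldots$ with $s_{i+1}\in\mathit{Succ}(s_i,a_i)$. Infinite paths are *runs*, and finite paths ending in a state are *histories*. The CMDP is *decreasing* if every cycle has positive total consumption.

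### B. Resource levels

A *level* is an integer in $\{0,\dots,\mathit{cap}\}$. The amount *available* in state $s$ at level $\ell$ is

$$\mathit{av}(s,\ell)=\begin{cases}\mathit{cap}&\text{if } s\in R,\\ \ell&\text{otherwise.}\end{cases}$$

It is nondecreasing in $\ell$. Along a path with *initial load* $d$, the level evolves by

$$\ell_1=d,\qquad \ell_{i+1}=\mathit{av}(s_i,\ell_i)-\gamma(s_i,a_i).$$

The path is *safe* if no $\ell_i$ is negative.

All vectors have entries in $\{0,\dots,\mathit{cap},\infty\}$ and are compared componentwise. The minimum of the empty set is $\infty$.

### C. Strategies

A *strategy* chooses an action given the initial load and the history. A *finite counter strategy* is given by a table that lists, for each state, some *border levels* and an action for each of them. It plays the action of the largest border level not exceeding the current level, or a fixed default action if there is none.

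### D. Objectives and problems

Fix a target set $T\subseteq S$. A strategy *wins safety from $(s,d)$* if every run that it can produce from $s$ with initial load $d$ is safe. It wins

- *positive reachability* if, in addition, it visits $T$ with positive probability;
- *almost-sure reachability* if, in addition, it visits $T$ with probability 1;
- *almost-sure Büchi* if, in addition, it visits $T$ infinitely often with probability 1.

For each of these four problems $\mathsf O$, let $\mathbf{ml}[\mathsf O](s)$ be the least level $d$ such that some strategy wins $\mathsf O$ from $(s,d)$. A *witness* is a single strategy that wins from every $(s,d)$ with $\mathbf{ml}[\mathsf O](s)\le d\le\mathit{cap}$. We write $\mathsf S$ for safety.

## III. Safety

Probabilities do not matter for safety, so we treat it as a game. The agent picks a move, and an opponent picks one of its successors.

**Definition 2 (Game).** A *game* consists of a finite set $V$ of vertices, some of which are reload vertices, a capacity $\mathit{cap}$, and a finite, possibly empty list of *moves* for each vertex. A move $(c,P)$ has a cost $c\in\mathbb N$ and a nonempty set $P\subseteq V$ of successors. The game is *decreasing* if its zero-cost moves form no cycle.

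Define $\mathit{av}$ on vertices as on states. A move $(c,P)$ of $v$ *sustains* a vector $\mathbf x$ *from level* $\ell$ if

$$\mathit{av}(v,\ell)-c\ \ge\ \mathbf x(p)\qquad\text{for all }p\in P.$$

It then does so from every higher level as well.

Let $\mathcal F(\mathbf x)(v)$ be the least level from which some move of $v$ sustains $\mathbf x$. Explicitly, let $b$ be the minimum of $c+\max_{p\in P}\mathbf x(p)$ over the moves of $v$. If $b>\mathit{cap}$, then $\mathcal F(\mathbf x)(v)=\infty$. Otherwise it is $0$ at a reload vertex and $b$ at any other vertex. The operator $\mathcal F$ is monotone.

We call $\mathbf x$ *closed* if $\mathcal F(\mathbf x)\le\mathbf x$. Equivalently, each $v$ with $\mathbf x(v)<\infty$ has a move that sustains $\mathbf x$ from level $\mathbf x(v)$. An agent that starts at or above a closed vector can thus stay at or above it forever.

**Algorithm 1:** Computing the least closed vector.

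```
1  U ← the set of all reload vertices
2  repeat
3      x ← 0 on U and ∞ elsewhere
4      do |V| times: replace x by F(x) on the non-reload vertices
5      D ← { r ∈ U | F(x)(r) = ∞ };  U ← U \ D
6  until D = ∅
7  return x
```

**Lemma 1.** *On a decreasing game, Algorithm 1 runs in polynomial time and returns a closed vector that is at most every closed vector.*

*Proof.* **Complexity.** The outer loop makes at most $|V|+1$ passes, each with $|V|+1$ evaluations of $\mathcal F$.

**Closedness.** The first update on line 4 replaces only infinite entries, so it does not increase $\mathbf x$. By monotonicity, no later update does, and neither would an additional one. Hence $\mathcal F(\mathbf x)\le\mathbf x$ on the non-reload vertices. In the last pass, $\mathcal F(\mathbf x)=0$ on $U$ and $\mathbf x=\infty$ on the other reload vertices. So the output is closed.

**Minimality.** Let $\mathbf z$ be closed. Consider a pass at whose start $\mathbf z=\infty$ on all reload vertices outside $U$. The first pass has this property. Call $v$ *inner* if it is not a reload vertex and $\mathbf z(v)<\infty$. At all other vertices, $\mathbf x\le\mathbf z$ holds from line 3 to the end of the pass.

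For each inner $v$, closedness of $\mathbf z$ gives a move $(c,P)$ with

$$\mathbf z(v)\ge c+\mathbf z(p)\qquad\text{for all }p\in P.\tag{1}$$

Draw an edge from $v$ to each $p\in P$. This graph is acyclic, because summing (1) along a cycle would show that the cycle has cost zero.

If $\mathbf x\le\mathbf z$ on $P$ before an update, then $\mathbf x(v)\le\mathbf z(v)$ after it, by (1). By induction, after $i$ updates we have $\mathbf x(v)\le\mathbf z(v)$ whenever all paths from $v$ in this graph have at most $i$ edges. Thus $\mathbf x\le\mathbf z$ after line 4.

Each $r\in D$ now satisfies $\mathbf z(r)\ge\mathcal F(\mathbf z)(r)\ge\mathcal F(\mathbf x)(r)=\infty$, so the next pass also starts with the assumed property. In particular, $\mathbf x\le\mathbf z$ after the last pass. ∎

## IV. Reachability and Büchi: Reduction to Safety

Fix a decreasing CMDP and a target set $T$. Let $\mathsf O$ be positive reachability, almost-sure reachability, or almost-sure Büchi.

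### A. The countdown game

Put

$$K=|S|\,(|R|+1),\qquad *=K+1.$$

The game has a copy of $S$ for each *layer* $0,1,\dots,K,*$. In layer $*$, the agent only has to survive. In the other layers, it bets on the outcomes of its actions until it sees a target. Each successful bet takes it one layer down, and layer $0$ is losing.

When the agent loses a bet in $s$, or when $s$ is a target, it continues in the *restart layer* $\rho(s)$. This is the only part of the construction that depends on $\mathsf O$.

| $\mathsf O$ | $\rho(s)$ for $s\notin T$ | $\rho(s)$ for $s\in T$ |
|---|:-:|:-:|
| positive reachability | $*$ | $*$ |
| almost-sure reachability | $K$ | $*$ |
| almost-sure Büchi | $K$ | $K$ |

**Definition 3 (Countdown game).** The vertices are the pairs $(s,k)$ of a state and a layer. The reload vertices are those with $s\in R$, and the capacity is $\mathit{cap}$. Vertices in layer $0$ have no moves. At any other vertex $(s,k)$, each action $a$ gives moves of cost $\gamma(s,a)$ with the following successor sets:

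- if $k=*$, the set $\mathit{Succ}(s,a)\times\{*\}$;
- if $k\le K$ and $s\in T$, the set $\mathit{Succ}(s,a)\times\{\rho(s)\}$;
- if $k\le K$ and $s\notin T$, one set for each *bet* $t\in\mathit{Succ}(s,a)$, namely
$$\{(t,k-1)\}\ \cup\ \bigl(\mathit{Succ}(s,a)\times\{\rho(s)\}\bigr).$$

Every cycle of the game projects to a cycle of the CMDP with the same cost, so the game is decreasing. Let $\mathbf m$ be its least closed vector, given by Lemma 1. We show that $\mathbf m(\cdot,K)=\mathbf{ml}[\mathsf O]$ and $\mathbf m(\cdot,*)=\mathbf{ml}[\mathsf S]$.

### B. From the closed vector to a strategy

At each vertex $(s,k)$ with $\mathbf m(s,k)<\infty$, fix a move $\mu(s,k)$ that sustains $\mathbf m$ from level $\mathbf m(s,k)$. The *rank* of a state-level pair $(s,\ell)$ is the least layer $k$ with $\mathbf m(s,k)\le\ell$, if there is one. Ranks are positive, since layer $0$ has no moves and so $\mathbf m(s,0)=\infty$.

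Let $\sigma$ play the action of $\mu(s,k)$ whenever the current pair $(s,\ell)$ has rank $k$, and the default action when it has no rank. The rank depends only on which of the numbers $\mathbf m(s,1),\dots,\mathbf m(s,*)$ are at most $\ell$. Hence $\sigma$ is a finite counter strategy whose border levels in $s$ are the finite ones among these $K+1$ numbers.

**Lemma 2.** *The strategy $\sigma$ wins safety from $(s,d)$ for every level $d\ge\mathbf m(s,*)$, and wins $\mathsf O$ from $(s,d)$ for every level $d\ge\mathbf m(s,K)$.*

*Proof.* Consider one step of $\sigma$ from a pair $(s,\ell)$ of rank $k$. The move $\mu(s,k)$ sustains $\mathbf m$ from $\ell$, so the next level is at least $\mathbf m(u,k')$ for each successor $(u,k')$ of this move. By Definition 3:

- (a) the next level is nonnegative, and every outcome has a rank;
- (b) if $k\le K$, every outcome has rank at most $\rho(s)$;
- (c) if $k\le K$ and $s\notin T$, some outcome has rank less than $k$.

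By (a), $\sigma$ wins safety from every pair that has a rank.

Let $\delta$ be the least positive transition probability. By (c), from any pair of rank at most $K$, the strategy visits $T$ within $K$ steps with probability at least $\delta^K$. This settles positive reachability.

For almost-sure reachability, (b) keeps the rank at most $K$ until $T$ is visited. The probability of missing $T$ for $jK$ steps is therefore at most $(1-\delta^K)^j$, which tends to $0$.

For almost-sure Büchi, (b) keeps the rank at most $K$ forever, so the same estimate applies after every history. For each $i$, the set $T$ is thus almost surely visited after step $i$. The intersection of these countably many events has probability 1. ∎

### C. From strategies to a closed vector

Write $\mathbf w_K=\mathbf{ml}[\mathsf O]$ and $\mathbf w_*=\mathbf{ml}[\mathsf S]$. A *route* of length $j\ge1$ from $(s,d)$ is a path $s_1a_1\ldots s_ja_j$ with $s_1=s$ and initial load $d$, such that $s_i\in T$ exactly for $i=j$, and

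$$\ell_{i+1}\ \ge\ \mathbf w_{\rho(s_i)}(u)\qquad\text{for all }i\le j\text{ and }u\in\mathit{Succ}(s_i,a_i).\tag{2}$$

In words, a route leads to a target, and every outcome of every action on it leaves enough resource to restart.

**Lemma 3.** *If some strategy wins $\mathsf O$ from $(s,d)$, then there is a route of length at most $K$ from $(s,d)$.*

*Proof.* **Existence.** The strategy visits $T$ with positive probability. Take a history $s_1a_1\ldots s_j$ that it can produce and that ends at the first visit to $T$, and let $a_j$ be its next action.

Let $i\le j$ and $u\in\mathit{Succ}(s_i,a_i)$. The history $s_1a_1\ldots s_ia_iu$ has positive probability, and the continuation of the strategy after it wins safety from $(u,\ell_{i+1})$. This gives (2) if $\rho(s_i)=*$.

If $\rho(s_i)=K$, then either $\mathsf O$ is almost-sure Büchi, or $\mathsf O$ is almost-sure reachability and $s_1,\dots,s_i\notin T$. In both cases the continuation must itself fulfil the objective with probability 1. It therefore wins $\mathsf O$ from $(u,\ell_{i+1})$, which again gives (2).

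**Length.** Take a shortest route from $(s,d)$, and suppose that $s_i=s_h$ with $i<h$. Then

$$\mathit{av}(s_i,\ell_i)<\mathit{av}(s_h,\ell_h).$$

Otherwise we could delete $s_ia_i\ldots s_{h-1}a_{h-1}$. The level after each remaining action would not decrease, so we would get a shorter route.

The strict inequality implies that $s_i\notin R$ and that a reload state occurs between positions $i$ and $h$. Hence each reload state occurs at most once, and each other state at most $|R|+1$ times. The length is at most $K$. ∎

**Lemma 4.** *We have $\mathbf m(\cdot,K)\le\mathbf w_K$ and $\mathbf m(\cdot,*)\le\mathbf w_*$.*

*Proof.* Put $\mathbf z(s,*)=\mathbf w_*(s)$. For $k\le K$, let $\mathbf z(s,k)$ be the least level $d$ such that there is a route of length at most $k$ from $(s,d)$. Lemma 3 gives $\mathbf z(\cdot,K)\le\mathbf w_K$. As $\mathbf m$ is the least closed vector, it suffices to show that $\mathbf z$ is closed.

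Let $d=\mathbf z(s,k)<\infty$. If $k=*$, take the first action of a strategy that wins safety from $(s,d)$. Safety can still be won after each of its outcomes, so its move sustains $\mathbf z$ from $d$.

If $k\le K$, take a route $s_1a_1\ldots s_ja_j$ from $(s,d)$ with $j\le k$. By (2),

$$\ell_2\ge\mathbf w_{\rho(s)}(u)\ge\mathbf z(u,\rho(s))\qquad\text{for all }u\in\mathit{Succ}(s,a_1).$$

If $s\in T$, this says that the move of $a_1$ sustains $\mathbf z$ from $d$. If $s\notin T$, then $s_2a_2\ldots s_ja_j$ is a route from $(s_2,\ell_2)$, so also $\ell_2\ge\mathbf z(s_2,k-1)$. The move of $a_1$ with bet $s_2$ then sustains $\mathbf z$ from $d$. ∎

### D. Solving the synthesis problems

**Theorem 1** ([1], [2])**.** *Given a decreasing CMDP and a target set, each of safety, positive reachability, almost-sure reachability, and almost-sure Büchi can be solved in time polynomial in the binary representation of the input. That is, one can compute the vector of minimal initial loads and a finite counter witness with at most $|S|(|R|+1)+1$ border levels per state.*

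*Proof.* **Complexity.** The countdown game has $|S|(K+2)$ vertices, each with at most $|A||S|$ moves. Lemma 1 yields $\mathbf m$ in polynomial time, and the table of $\sigma$ is read off $\mathbf m$.

**Correctness.** Lemmas 2 and 4 give $\mathbf m(\cdot,K)=\mathbf{ml}[\mathsf O]$ and $\mathbf m(\cdot,*)=\mathbf{ml}[\mathsf S]$. By Lemma 2, $\sigma$ is a witness for both problems. ∎

**Example 1.** Let $S=\{r,s,t\}$, $R=\{r,t\}$, $T=\{t\}$, and $\mathit{cap}=5$. In $s$, action $\mathsf a$ consumes $1$ and leads to $r$, while $\mathsf b$ consumes $3$ and leads to $s$ or $t$ with equal probability. In the other states both actions consume $1$, leading from $r$ to $s$ and from $t$ to $t$. For almost-sure Büchi, the vector $\mathbf m$ is as follows.

| $k$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|:-:|:-:|:-:|:-:|
| $\mathbf m(t,k)$ | $0$ | $0$ | $0$ | $0$ |
| $\mathbf m(s,k)$ | $\infty$ | $4$ | $4$ | $1$ |
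| $\mathbf m(r,k)$ | $\infty$ | $\infty$ | $0$ | $0$ |

The entry $\mathbf m(s,2)=4$ pays $3$ for $\mathsf b$ and keeps $\mathbf m(s,K)=1$ in case the bet on $t$ is lost. In $s$, the strategy $\sigma$ plays $\mathsf b$ at levels $4$ and $5$, and $\mathsf a$ at levels $1$ to $3$.

## V. Two Extensions

### A. Strategies without resource counters

Counter strategies are motivated in [1], [2] by the fact that a finite-state machine needs about $\mathit{cap}$ memory states to track the level. The countdown game shows that tracking the layer is enough.

**Theorem 2.** *For a decreasing CMDP, each of the four problems has a witness with at most $|S|(|R|+1)+1$ memory states that reads neither the initial load nor the current level. It can be computed in polynomial time.*

*Proof.* The memory holds a layer, initially $K$, or $*$ for safety. In state $s$ with memory $k$, play the action of $\mu(s,k)$. On outcome $u$, store the least $k'$ such that $(u,k')$ is a successor of this move.

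These moves sustain $\mathbf m$. So from a sufficient initial load, the current level is always at least $\mathbf m(s,k)$. In particular, $\mu(s,k)$ is defined whenever it is needed, and layer $0$ is never stored. Properties (a)–(c) in the proof of Lemma 2 hold with the memory in place of the rank, and the rest of that proof uses nothing else. ∎

For safety the memory stays at $*$, which gives the memoryless witness of [2, Theorem 4].

### B. Zero-consumption cycles

The proofs in [1], [2] cover decreasing CMDPs. Ours uses this assumption only through Lemma 1, and a change to line 4 removes it.

**Theorem 3.** *Theorems 1 and 2 hold for all CMDPs.*

*Proof.* It suffices to compute the least closed vector of an arbitrary game in polynomial time.

Define $\mathcal F(\mathbf x,\mathbf y)$ like $\mathcal F$, but require positive-cost moves to sustain $\mathbf x$ and zero-cost moves to sustain $\mathbf y$. Given $\mathbf x$, start with $\mathbf y$ equal to $\mathbf x$ on the reload vertices and $0$ elsewhere. Repeatedly replace $\mathbf y$ by $\mathcal F(\mathbf x,\mathbf y)$ on the non-reload vertices. By monotonicity, the iterates increase to a limit $\mathcal H(\mathbf x)$. This limit is the least $\mathbf y$ that agrees with $\mathbf x$ on the reload vertices and satisfies $\mathcal F(\mathbf x,\mathbf y)\le\mathbf y$ elsewhere, and it is monotone in $\mathbf x$. Use $\mathbf x\leftarrow\mathcal H(\mathbf x)$ as the update on line 4, and put $n=|V|$.

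**Complexity.** While $\mathcal H(\mathbf x)$ is computed, the positive-cost moves contribute one fixed value per non-reload vertex. Zero-cost moves only copy entries of $\mathbf y$. So $O(n)$ distinct values occur, and the increasing iteration stops after $O(n^2)$ steps.

**Closedness.** As before, the vectors of one pass satisfy $\mathbf x_0\ge\mathbf x_1\ge\dots\ge\mathbf x_n$. Hence $\mathcal F(\mathbf x_n)\le\mathcal F(\mathbf x_{n-1},\mathbf x_n)\le\mathbf x_n$ on the non-reload vertices. The argument for reload vertices is unchanged.

**Minimality.** Take a closed $\mathbf z$ and a pass as in the proof of Lemma 1. We only need to re-establish $\mathbf x_n\le\mathbf z$. Let $\mathbf z_i$ agree with $\mathbf z$ at the inner vertices whose value is among the $i$ smallest distinct values of $\mathbf z$ on inner vertices, and with $\mathbf x_0$ elsewhere. Then $\mathbf z_0=\mathbf x_0$ and $\mathbf z_n\le\mathbf z$.

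Let $v$ be inner with $\mathbf z_{i+1}(v)<\infty$, and let $(c,P)$ satisfy (1). Each $p\in P$ has $\mathbf z(p)<\infty$, so it either lies in $U$, where every $\mathbf z_i$ is $0$, or is inner. In the latter case, (1) gives $\mathbf z_{i+1}(p)=\mathbf z(p)$, and also $\mathbf z_i(p)=\mathbf z(p)$ if $c>0$.

Thus $\mathcal F(\mathbf z_i,\mathbf z_{i+1})\le\mathbf z_{i+1}$ on the non-reload vertices, so $\mathcal H(\mathbf z_i)\le\mathbf z_{i+1}$. Induction gives $\mathbf x_i\le\mathbf z_i$, and hence $\mathbf x_n\le\mathbf z$. ∎

## VI. Conclusion & Future Work

Positive reachability, almost-sure reachability, and almost-sure Büchi in a CMDP each reduce to one safety game with $O(|S|^3)$ vertices. The three games differ only in the restart layer. Solving the game gives the minimal initial loads, a counter strategy, and a counter-free strategy with $O(|S|^2)$ memory states.

We have not determined whether quadratic memory is necessary, or whether the layered structure can be used to match the running time of the algorithms in [2].
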